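# Higher-Order Correlations and the Limits of Learning to Learn from Short Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Canonical Distortion Measure (CDM) records what two labelled examples per task reveal about an environment of tasks. We determine what can be achieved with any fixed number $r\ge2$ of examples per task, when labels are bounded and the tasks share an input distribution. A spectral rule that knows only the law of $r$ examples, and sees $n$ examples of a new task, competes in every environment with an oracle given $H$ nats of information about that task. Its excess squared error is asymptotically at most $H/(\lfloor r/2\rfloor\ln n)$. The constant is optimal, and we also find the optimal dependence on errors in the learnt law. The rule is a polynomial in the labels. The same argument gives, asymptotically for each fixed degree, the worst-case error of polynomial estimators in Gaussian noise over priors of given entropy on the unit ball. For noiseless classifiers with metric dimension $d$, the minimax error is of order $n^{-s/(s+d)}$, where $s=\lfloor r/2\rfloor$.

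## 1 INTRODUCTION

Let $P$ be a distribution on an input space $X$ and $Q$ a distribution on functions $f\colon X\to[-1,1]$. We call $f$ a *task* and $Q$ the *environment*. An example of $f$ is a pair $(x,y)$ with $x\sim P$, $y\in\{-1,1\}$ and $\mathbf E[y\mid x,f]=f(x)$. Labels in $[-1,1]$ reduce to this case by random rounding. The *correlations* of the environment are

$$K_j(x_1,\dots,x_j):=\int f(x_1)\cdots f(x_j)\,dQ(f).\tag{1}$$

Given $P$, knowing $K_1,\dots,K_r$ is the same as knowing the law of $r$ independent examples of a random task. A rule $\hat f$ that sees $n$ examples of a new task $f\sim Q$ has error

$$\mathrm{er}(\hat f):=\mathbf E\,[\hat f(x)-f(x)]^2,$$

where the expectation is over the task, the examples and a test input $x\sim P$.

For $\pm1$-valued tasks, $2-2K_2$ is the CDM of Baxter [4]. Baxter and Bartlett [6] showed that it is the best distance for 1-nearest-neighbour (1-NN) classification, and argued that learning it can be a more effective way of learning to learn than learning a hypothesis space [5]. They also cautioned that its optimality may not survive estimation error. Their work raises a more general question. How much of what the environment could teach is contained in its low-order correlations?

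Earlier results on short tasks ask how long a task must be for the environment, or a representation of it, to be recovered. A prior on a known class of VC dimension $d$ is identified by $d$ examples per task [21], and a mixture of $M$ distributions by $2M-1$ [19]. For halfspaces over a $k$-dimensional linear representation, with task-dependent input distributions, the threshold is $k+2$ [1]; see also [3]. We allow $r$ to be far below such thresholds, and find the exact price in examples of the new task.

Our benchmark is an oracle that receives a *hint*. This is a random variable $W$, jointly distributed with $f$, each of whose values $w$ names a subspace $V_w\subset L_2(P)$ of dimension at most $k$. Put

$$\Delta(H,k):=\inf\big\{\mathbf E\,\mathrm{dist}(f,V_W)^2:\ I(W;f)\le H\big\},\tag{2}$$

with mutual information measured in nats. Three cases illustrate the definition.

- If $Q$ is discrete with entropy at most $H$, then $\Delta(H,1)=0$.
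- If every task is a linear combination of one of $M$ sets of $k$ features, then $\Delta(\ln M,k)=0$. Section 2 of [6] treats $M=1$.
- For every $Q$, $\Delta(n_0\ln2,1)$ is at most the error of the Bayes rule that knows $Q$ and sees $n_0$ examples. To see this, take those examples as the hint.

We show that $K_2,K_4,\dots,K_{2s}$ suffice for error about $\Delta(H,k)+H/(s\ln(n/k))$, with no assumption on $Q$. The classical "pinning" argument [14, 15], which conditions on a few labels, gives an excess of order $H/s$ when $k=1$. That bound does not decrease with $n$. The factor $\ln n$ is what makes tasks of fixed length sufficient, and we prove that nothing more can be gained.

Our rule has degree $2s-1$ in the labels, so the result also concerns the low-degree method for estimation [17, 20]. The upper bounds we know of in that theory treat particular models, or classes of priors under regularity conditions [18]. Ours holds for every bounded prior.

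Section 2 proves the underlying entropy inequality, and Section 3 derives the rule from it. Section 4 treats learnt correlations and gives the matching lower bounds. Section 5 gives minimax rates for classifiers, and Section 6 treats Gaussian observations. All functions are assumed jointly measurable.

## 2 AN ENTROPY INEQUALITY FOR MOMENT MATRICES

For a symmetric matrix $A$, write $A=A_+-A_-$ for the decomposition into positive and negative parts. Recall that

$$\mathrm{tr}\,A_+=\max_{0\preceq\Pi\preceq I}\mathrm{tr}\,\Pi A,\tag{3}$$

and that the maximum is attained by the projector onto the positive eigenspaces of $A$.

For positive semidefinite $A,A'$ with $\ker A'\subset\ker A$, put $S(A):=-\mathrm{tr}\,A\ln A$ and $D(A\|A'):=\mathrm{tr}\,A(\ln A-\ln A')$. We use Frenkel's formula [8], written after the substitution $u=t/(t-1)$:

$$D(A\|A')=\mathrm{tr}(A-A')+\int_0^1\mathrm{tr}(A-uA')_-\frac{du}{u}+\int_1^\infty\mathrm{tr}(A-uA')_+\frac{du}{u}.\tag{4}$$

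In particular, $D$ is jointly convex and positively homogeneous.

Let $\omega$ be a random *design*, independent of $(f,W)$. Let $\beta(\omega,f)$ be a positive semidefinite $N\times N$ matrix with $\mathbf E_\omega\mathrm{tr}\,\beta(\omega,f)=1$ for every $f$. Assume also that $\mathrm{tr}\,\beta(\omega,f)\le b(\omega)$ with $\mathbf Eb^2<\infty$, which makes the entropies below integrable. For independent designs $\omega_1,\dots,\omega_s$, define $\tau_0:=1$ and

$$\tau_j:=\int\beta(\omega_1,f)\otimes\cdots\otimes\beta(\omega_j,f)\,dQ(f),$$

$$F_j(\lambda):=1-\mathbf E_\omega\mathrm{tr}\,(\tau_j-\lambda\,\tau_{j-1}\otimes I)_+.\tag{5}$$

The function $F_j$ is nondecreasing and at most 1.

**Lemma 1.** *For each value $w$ of $W$, let $T_w(\omega)$ be an orthogonal projector of rank at most $k$. Put $e:=\mathbf E\,\mathrm{tr}\,[(I-T_W(\omega))\beta(\omega,f)]$. Then for $0<\lambda<\mu$,*

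$$\frac1s\sum_{j=1}^sF_j(\lambda)\le e+\mu k+\frac{I(W;f)}{s\ln(\mu/\lambda)}.$$

*Proof.* Assume $I(W;f)<\infty$. Let $Q^w$ be the law of $f$ given $W=w$, and define $\tau_j^w$ and $F_j^w$ with $Q^w$ in place of $Q$. Then $\mathbf E_W\tau_j^W=\tau_j$. Put

$$\chi_j:=\mathbf E_\omega\big[S(\tau_j)-\mathbf E_WS(\tau_j^W)\big]=\mathbf E_\omega\mathbf E_WD(\tau_j^W\|\tau_j),$$

so that $\chi_0=0$.

**The total.** Write $A_f:=\bigotimes_{i\le s}\beta(\omega_i,f)$ and $\varphi:=dQ^w/dQ$. By convexity and homogeneity,

$$D(\tau_s^w\|\tau_s)\le\int D(\varphi(f)A_f\|A_f)\,dQ=\int(\mathrm{tr}\,A_f)\,\varphi\ln\varphi\,dQ.$$

Since $\mathbf E_\omega\mathrm{tr}\,A_f=1$, averaging gives $\chi_s\le I(W;f)$. This is Holevo's bound [11].

**The increments.** We have $\tau_j\preceq b(\omega_j)\,\tau_{j-1}\otimes I$, so (4) applies to the pair $\tau_j,\ \tau_{j-1}\otimes I$. Taking the partial trace of $\tau_j$ over its last factor and averaging over $\omega_j$ gives $\tau_{j-1}$. Hence

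$$\mathbf E_\omega D(\tau_j\|\tau_{j-1}\otimes I)=\mathbf E_\omega[S(\tau_{j-1})-S(\tau_j)].$$

The same holds conditionally on $W$.

Subtract (4) for the unconditional pair from the average over $W$ of (4) for the conditional pairs. Terms linear in the matrices cancel. This includes the difference between $\mathrm{tr}(\cdot)_+$ and $\mathrm{tr}(\cdot)_-$. We obtain

$$\chi_j-\chi_{j-1}=\int_0^\infty\big[F_j(u)-\mathbf E_WF_j^W(u)\big]\frac{du}{u}.\tag{6}$$

The integrand is nonnegative because $\mathrm{tr}(\cdot)_+$ is convex.

Choosing $\Pi=I\otimes T_w(\omega_j)$ in (3) shows that $\mathbf E_WF_j^W(u)\le e+uk$. Restricting (6) to $\lambda\le u\le\mu$ therefore gives

$$\chi_j-\chi_{j-1}\ge\big(F_j(\lambda)-e-\mu k\big)\ln(\mu/\lambda).$$

Now sum over $j$. $\square$

**Remarks.** The telescoping sum follows the pinning argument and its quantum counterpart [7]. The use of the earlier tensor factors as side information for compressing the last one is suggested by state merging [12]. The gain over pinning comes from (6). One unit of unexplained variance costs information at every scale $u$, and there is a logarithmic range of scales.

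## 3 PREDICTION FROM CORRELATIONS

Fix integers $s,N\ge1$ and $0<\gamma\le1$, and set $\lambda:=1/(\gamma N)$. A design is now a block of $N$ independent inputs. If $y_i\in\{-1,1\}^N$ holds the labels of block $i$, then $a_i:=y_i/\sqrt N$ is a unit vector. Take

$$\beta(\omega_i,f):=\mathbf E[a_ia_i'\mid\omega_i,f].$$

Each entry of $\tau_j$ is $N^{-j}$ times the conditional mean of a product of two labels from each of $j$ blocks. A repeated label contributes 1. So each entry is $N^{-j}$ times a value of $K_{2l}$ at $2l$ independent inputs, for some $0\le l\le j$, where $K_0:=1$.

Let $\Pi_j$ project onto the positive eigenspaces of

$$C_j:=\tau_j-\lambda\,\tau_{j-1}\otimes I.$$

Put $\psi:=a_1\otimes\cdots\otimes a_{j-1}$, with $\psi=1$ when $j=1$, and

$$T:=(\psi\otimes I)'\,\Pi_j\,(\psi\otimes I).$$

This $N\times N$ matrix satisfies $0\preceq T\preceq I$, and it does not involve the labels of block $j$. Predict the $p$th label of block $j$ by

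$$\hat y_p:=\sum_{q\ne p}T_{pq}\,y_{j,q}.\tag{7}$$

The *spectral rule* places the test input at position $p$ of block $j$, fills the other $jN-1$ positions with training examples, and evaluates (7). It outputs the average over $j\le s$ and $p\le N$.

The rule is a polynomial of degree at most $2s-1$ in the labels, with coefficients that depend on the inputs. It depends on $Q$ only through $K_2,K_4,\dots,K_{2s}$. For fixed $s$ it needs only polynomially many evaluations of these functions and eigendecompositions of polynomial size.

**Theorem 2.** *Let $n\ge sN-1$. For every $P$ and $Q$, every $H\ge0$ and every integer $1\le k<\gamma^2N$, the spectral rule satisfies*

$$\mathrm{er}(\hat f)\le\Delta(H,k)+2\gamma+\frac{H}{s\ln(\gamma^2N/k)}.\tag{8}$$

*Proof.* Put $\nu:=1-\mathbf Ef(x)^2$. The prediction $\hat y_p$ does not use $y_{j,p}$. Hence its mean squared distance from $y_{j,p}$ is $\nu$ plus its mean squared distance from the value of $f$ at that input.

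Write $a=a_j$. The vector of normalised residuals is

$$(y_j-\hat y)/\sqrt N=(I-T)a+\mathrm{diag}(T)a.$$

Since $0\preceq T\preceq I$, we have $\|(I-T)a\|^2\le1-a'Ta$ and $\|\mathrm{diag}(T)a\|^2\le\mathrm{tr}\,T/N$. Using $\|u+v\|^2\le(1+\gamma)(\|u\|^2+\|v\|^2/\gamma)$,

$$\frac1N\|y_j-\hat y\|^2\le(1+\gamma)\big[1-a'Ta+\lambda\,\mathrm{tr}\,T\big].$$

Given the inputs, $a'Ta$ has mean $\mathrm{tr}\,\Pi_j\tau_j$ and $\mathrm{tr}\,T$ has mean $\mathrm{tr}\,\Pi_j(\tau_{j-1}\otimes I)$. By convexity of the squared loss,

$$\nu+\mathrm{er}(\hat f)\le\frac{1+\gamma}{s}\sum_{j=1}^s\big[1-\mathbf E\,\mathrm{tr}\,\Pi_jC_j\big]\le\gamma+\frac1s\sum_{j=1}^sF_j(\lambda).\tag{9}$$

Take any hint admissible in (2). Let $T_w(\omega)$ project onto the restrictions of the functions in $V_w$ to the block $\omega$. If $v$ is the projection of $f$ onto $V_W$, then

$$a'(I-T_W)a\le\frac1N\sum_p\big(y_{j,p}-v(x_{j,p})\big)^2.$$

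Thus $e\le\nu+\mathbf E\,\mathrm{dist}(f,V_W)^2$. Apply Lemma 1 with $\mu=\gamma/k$ and take the infimum over hints. $\square$

**Remarks.** The rule knows nothing of $H$, $k$ or the hint, so (8) holds for all of them at once. In particular, it comes within

$$2\gamma+\frac{n_0}{s\log_2(\gamma^2N)}$$

of the Bayes rule with $n_0$ examples. Training tasks of length $2s$ therefore suffice to match Bayes at any $n_0=o(s\log(n/s))$, as $n/s\to\infty$.

For classifiers and $s=1$, $T$ projects onto the leading eigenvectors of the kernel $1-\rho/2$, where $\rho$ is the CDM. For larger $s$, the labels in the earlier blocks adapt this feature space to the task at hand.

## 4 LEARNING THE CORRELATIONS

In practice the correlations must be estimated. Call $g_j$ an *$\eta$-approximation* of $K_j$ if $\mathbf E[g_j-K_j]^2\le\eta$, with inputs drawn from $P^j$. For $j=2$ this is, up to scaling, the criterion used in [6].

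### 4.1 STABILITY

Symmetrising $g_j$ does not increase its error, so we assume it is symmetric.

**Theorem 3.** *If the spectral rule is computed from $\eta$-approximations of $K_2,\dots,K_{2s}$, then (8) holds with the additional term $4\sqrt{\eta N^s}$.*

*Proof.* Let $\hat\tau_j,\hat C_j,\hat\Pi_j$ be the matrices computed from the approximations. The first inequality in (9) holds for any projectors that depend only on the inputs, and so for $\hat\Pi_j$. By (3), $\mathrm{tr}(\Pi_j-\hat\Pi_j)\hat C_j\le0$. Since $\Pi_j-\hat\Pi_j$ has operator norm at most 1,

$$\mathrm{tr}(\Pi_j-\hat\Pi_j)C_j\le\|C_j-\hat C_j\|_1\le\|\tau_j-\hat\tau_j\|_1+\gamma^{-1}\|\tau_{j-1}-\hat\tau_{j-1}\|_1,$$

where $\|\cdot\|_1$ is the trace norm.

Each of the $N^{2j}$ entries of $\tau_j-\hat\tau_j$ has mean square at most $\eta N^{-2j}$. Thus $\mathbf E\|\tau_j-\hat\tau_j\|_F^2\le\eta$, and so $\mathbf E\|\tau_j-\hat\tau_j\|_1\le\sqrt{\eta N^j}$. As $\gamma^{-1}\le\sqrt N$, each bracket in (9) grows by at most $2\sqrt{\eta N^s}$. Finally, $1+\gamma\le2$. $\square$

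**Remark.** The proof also allows random approximations, independent of the new task, with expected error at most $\eta$. The function $K_j$ is the regression function of $y_1\cdots y_j$ on $(x_1,\dots,x_j)$. Suppose it lies in a known finite class $\mathcal G$ of $[-1,1]$-valued functions. Then least squares on $m$ tasks with $j$ examples each gives $\eta=O(\ln(2|\mathcal G|)/m)$ in expectation, by the standard bound for squared loss [13].

### 4.2 OPTIMALITY

Let $\mathcal E(H)$ be the family of all $(X,P,Q)$ with $Q$ discrete and of entropy at most $H$. A *learner of order $r$ and accuracy $\eta$* is any rule, possibly randomised, that is given $X$, $P$, $\eta$-approximations of $K_1,\dots,K_r$, and $n$ examples of the new task. Its worst-case error is taken over the environments and over the admissible approximations.

**Theorem 4.** *Fix $s\ge1$. The following hold uniformly in $H\ge0$.*

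*(i) Let $r\in\{2s,2s+1\}$ and $B:=\min\{s\ln n,\ \ln(1/\eta)\}$, where $\eta=0$ is allowed. As $B\to\infty$, the minimax error over $\mathcal E(H)$ of learners of order $r$ and accuracy $\eta$ is*

$$\min\Big\{1,\frac HB\Big\}+O_s\Big(\frac{\ln B}{B}\Big).\tag{10}$$

*(ii) Consider rules that know $Q$ but are polynomials of degree at most $D\in\{2s-1,2s\}$ in the labels, with arbitrary input-dependent coefficients. The supremum over $\mathcal E(H)$ of the error of the best such rule is (10) with $B=s\ln n$.*

*Proof.* **Upper bounds.** If $H\ge B$, predict 0. Otherwise apply Theorem 3 with

$$k=1,\qquad\gamma=1/B,\qquad N=\lfloor e^{B/s}/(sB^2)\rfloor.$$

Then $sN\le n$, $\eta N^s\le B^{-2}$ and $s\ln(\gamma^2N)=B-O_s(\ln B)$. Also $\Delta(H,1)=0$. This proves both upper bounds.

**A code.** We use the construction of [2]. On the $L=2^b-1$ nonzero elements of the field $\mathbb F_{2^b}$, define

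$$c(x):=(-1)^{\alpha_0+\mathrm{Tr}(\alpha_1x+\alpha_3x^3+\cdots+\alpha_{2s-1}x^{2s-1})}.\tag{11}$$

Here $\alpha_0\in\mathbb F_2$ and the other $\alpha_i\in\mathbb F_{2^b}$ are uniform and independent. There are at most $2^{sb+1}$ such functions.

Their values are $(2s+1)$-wise independent uniform signs. Indeed, suppose the product over a nonempty set of at most $2s+1$ points has nonzero mean. Then the set has even size, and its odd power sums up to order $2s-1$ vanish. By squaring, all its power sums of orders $1,\dots,2s$ vanish. This contradicts the nonsingularity of a Vandermonde matrix.

**The case $B=s\ln n$.** Take the least $b$ with $L\ge nB$, and let $P$ be uniform on the $L$ points. For a sign function $\xi$, let $Q_\xi$ produce $f=\xi c$ with probability $q$, and $f\equiv1$ otherwise. Its entropy is at most $\ln2+q(B+O_s(\ln B))$. Hence it belongs to $\mathcal E(H)$ for some

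$$q\ge\min\{1,H/B\}-O_s(\ln B/B).$$

The correlations $K_1,\dots,K_{2s+1}$ do not depend on $\xi$. If $\xi$ is drawn uniformly, then $\xi c$ is a uniformly random sign function. With probability at least $1-1/B$ the test input is absent from the training set, and its label under $\xi c$ is then an independent fair sign. So every learner has error at least $q(1-1/B)$ for some $\xi$.

For (ii), fix $\xi$. Condition on the inputs, with the test input $x$ unseen, and on the branch $f=\xi c$. Then $f(x)$ is orthogonal to every monomial of degree at most $2s$ in the training labels. The same lower bound follows.

**The case $B=\ln(1/\eta)$.** Put $b=\lceil\log_2(1/\eta)\rceil$. Let $P$ be uniform on $\mathbb F_2^b\times\{1,\dots,L'\}$, where $L'\ge nB$. Replace (11) by

$$c(z,t):=(-1)^{\alpha_0+\alpha\cdot z},$$

with $\alpha_0\in\mathbb F_2$ and $\alpha\in\mathbb F_2^b$ uniform. Its entropy is at most $B+2\ln2$.

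For every $\xi$ and $j\ge1$, $K_j$ equals $1-q$ unless $z_1+\cdots+z_j=0$. That event has probability $2^{-b}\le\eta$, and on it $K_j$ differs from $1-q$ by at most 1. So the constant $1-q$ is an $\eta$-approximation of every $K_j$, whatever $\xi$ is. Averaging over $\xi$ as before completes the proof. $\square$

**Remarks.** At leading order, an odd number of examples per task is worth no more than the even number below it. Each further pair buys $\ln n$ nats about the new task, until the accuracy of the learnt correlations becomes the constraint.

For $s=1$, Theorem 3 gives a way of using a learnt CDM that is stable in every classifier environment. The conditions under which 1-NN itself is stable, raised in [6], are a separate question that we do not address.

## 5 RATES FOR CLASSIFIERS

Entropy allows a small fraction of the tasks to be very complicated, which is why (10) decays slowly. Under a covering condition the error decays polynomially.

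In this section tasks are $\pm1$-valued and correlations are known exactly. Put

$$\varepsilon_M:=\inf_{c_1,\dots,c_M}\mathbf E_f\min_lP\{f\ne c_l\},$$

where the $c_l$ range over classifiers. Say the environment has *metric dimension $d$* if $\varepsilon_M\le M^{-1/d}$ for all $M\ge1$.

The upper bound below uses the $p$-norm perceptron [9] with the tasks themselves as features. For $p=2s$ it can be run from a tensor kernel, as in [16], and that kernel is $K_{2s}$.

**Theorem 5.** *There is a randomised classifier, depending on $Q$ only through $K_{2s}$, whose probability of misclassification is at most*

$$8\varepsilon_M+\frac{4sM^{1/s}}{n+1}\qquad\text{for every }M\ge1.\tag{12}$$

*For $d\ge1$ and $n\ge2^{2+s/d}$, the minimax probability of misclassification over environments of metric dimension $d$, for learners of order $2s$ or $2s+1$ and accuracy 0, lies between*

$$\tfrac1{64}\,n^{-s/(s+d)}\qquad\text{and}\qquad8(s+1)\,n^{-s/(s+d)}.$$

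*Proof.* **The classifier.** Process the examples in order, keeping a set $J$ of indices that is initially empty. Define a function on tasks by $\phi(g):=\sum_{i\in J}y_ig(x_i)$. Predict at $x$ with the sign of

$$\int\phi(g)^{2s-1}g(x)\,dQ(g)=\sum_{i_1,\dots,i_{2s-1}\in J}y_{i_1}\cdots y_{i_{2s-1}}K_{2s}(x_{i_1},\dots,x_{i_{2s-1}},x).$$

Add the current index to $J$ if this score times the label is at most 0.

For $p=2s$, Hölder's inequality bounds the second derivative of $t\mapsto\|\phi+tu\|_{L_p(Q)}^2$ by $2(p-1)\|u\|_{L_p(Q)}^2$. At an update the increment is $u(g)=yg(x)$, which has norm 1, and the first derivative at $t=0$ is nonpositive. Hence $\|\phi\|_{L_p(Q)}^2\le2s|J|$ throughout.

Fix $c_1,\dots,c_M$ and partition the tasks by their nearest $c_l$. Let $\pi$ be the mass of the cell containing $f$, and let $v$ be the mean of the tasks in that cell. After $n+1$ examples, put $U:=\sum_{i\le n+1}(y_i-v(x_i))^2$. The Cauchy–Schwarz and Hölder inequalities give

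$$|J|-\sqrt{|J|U}\le\sum_{i\in J}y_iv(x_i)=\frac1\pi\int_{\text{cell}}\phi\,dQ\le\pi^{-1/(2s)}\sqrt{2s|J|}.$$

Therefore $|J|\le2U+4s\pi^{-1/s}$.

The mean of a cell minimises squared distance, so $\mathbf EU\le4(n+1)\,\mathbf E\min_lP\{f\ne c_l\}$. Also $\mathbf E\pi^{-1/s}=\sum_l\pi_l^{1-1/s}\le M^{1/s}$, where the sum runs over cells of positive mass.

Output the classifier held after a uniformly random number $t\in\{0,\dots,n\}$ of examples. Its error is at most $\mathbf E|J|/(n+1)$, which proves (12). Taking $M=\lceil n^{sd/(s+d)}\rceil$ gives the minimax upper bound.

**The lower bound.** Take the largest $b$ with $2^b\le(n/2)^{d/(s+d)}$. The condition on $n$ ensures $b\ge1$. Give each of the $L=2^b-1$ nonzero points of $\mathbb F_{2^b}$ mass $1/n$, and give the remaining mass to 0. Set $f(0)=1$ and $f=\xi c$ elsewhere, with $c$ as in (11).

For $M\ge2^{sb+1}$ we have $\varepsilon_M=0$. For smaller $M$,

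$$\varepsilon_M\le2^b/n\le2^{-(sb+1)/d}\le M^{-1/d}.$$

So the environment has metric dimension $d$. Its first $2s+1$ correlations do not depend on $\xi$. For uniform $\xi$, every learner errs with probability at least

$$\frac L{2n}\Big(1-\frac1n\Big)^n\ge\frac L{8n}.$$

Finally, $L\ge n^{d/(s+d)}/8$. $\square$

**Remarks.** If the tasks lie in an unknown class of VC dimension $d$, Haussler's packing bound [10] gives an $\varepsilon$-cover of size $(C/\varepsilon)^d$, with $C$ an absolute constant. By (12), error $O(\varepsilon)$ is reached with

$$n=O\big(s\varepsilon^{-1}(C/\varepsilon)^{d/s}\big)$$

examples of the new task. For fixed $\varepsilon$ this is polynomial in $d$ already when the training tasks have length of order $d/\ln d$.

Although the CDM is the best distance for 1-NN, 1-NN can be a poor use of the CDM. Let $P$ be uniform on $\{-1,1\}^M$ and $Q$ uniform on the $M$ coordinate functions. The CDM is proportional to Hamming distance, and 1-NN errs with probability at least $\frac12-\sqrt{\ln n/(2M)}$. With the same information, (12) gives $4M/(n+1)$.

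## 6 GAUSSIAN OBSERVATIONS

Lemma 1 also applies to the Gaussian additive model. Let $\theta$ be a random vector in the unit ball of $\mathbb R^d$, and observe $Y=\theta+Z/\sqrt n$ with $Z$ standard Gaussian. Let $\mathrm{MMSE}_{\le D}$ be the infimum of $\mathbf E\|h(Y)-\theta\|^2$ over polynomial maps $h$ of degree at most $D$. Define $\Delta(H,k)$ as in (2), using subspaces of $\mathbb R^d$.

**Theorem 6.** *Let $s,k,N\ge1$ be integers and $0<\gamma\le1$. Suppose $\gamma^2N>2k$ and $n\ge144s^2N/\gamma$. Then for every $d$, every law of $\theta$ on the unit ball and every $H\ge0$,*

$$\mathrm{MMSE}_{\le2s-1}\le\Delta(H,k)+3\gamma+\frac{H}{s\ln(\gamma^2N/(2k))}.\tag{13}$$

*For fixed $D\ge1$ and $n\to\infty$, the supremum of $\mathrm{MMSE}_{\le D}$ over all $d$ and all such laws of entropy at most $H$ is*

$$\min\Big\{1,\frac{H}{\lceil D/2\rceil\ln n}\Big\}+O_D\Big(\frac{\ln\ln n}{\ln n}\Big).$$

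*Proof.* A design is an $N\times d$ matrix $G$ with independent $\mathcal N(0,1/N)$ entries. Put

$$\beta(G;u,v):=Guv'G'+(1-u'v)I/N,\qquad\beta(G,\theta):=\beta(G;\theta,\theta).$$

The matrix $\beta(G,\theta)$ satisfies the assumptions of Section 2. For an $N\times N$ matrix-valued function $O(G)$, define

$$\Gamma(O):=\mathbf E_G\big[G'OG-(\mathrm{tr}\,O/N)I\big].$$

We need two bounds:

$$\|\Gamma(O)\|_F^2\le2\,\mathbf E_G\|O\|_F^2,\qquad\|\Gamma(O)\theta\|^2\le2\,\mathbf E_G\|OG\theta\|^2+\tfrac2N\,\mathbf E_G\|O\|_F^2.\tag{14}$$

For the first, let $U$ be any $d\times d$ matrix. In the Frobenius inner product,

$$\langle\Gamma(O),U\rangle=\mathbf E_G\langle O,\ GUG'-(\mathrm{tr}\,U/N)I\rangle.\tag{15}$$

Each entry of the last matrix has mean zero and variance at most $2\|U\|_F^2/N^2$, so Cauchy–Schwarz gives the claim. The second bound follows from $(\mathrm{tr}\,O)^2\le N\|O\|_F^2$ and $\|\mathbf E_GG'v(G)\|^2\le\mathbf E_G\|v(G)\|^2$. The latter holds because $\mathbf E\|Gz\|^2=\|z\|^2$ for every $z$.

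**An ideal estimator.** Set $\lambda=(1+1/\gamma)/N$. Fix $j\le s$, and let $\Pi_j$ be the maximising projector in (5). For each $i<j$, contract the $i$th tensor factor of $\Pi_j$ with $\beta(G_i,\theta)$ and average over $G_i$. The result is a matrix $T(G_j)$, depending on $\theta$, with $0\preceq T\preceq I$.

Put $R:=\mathbf E_GG'TG$ and $t:=\mathbf E_G\mathrm{tr}\,T/N$. Then $0\preceq R\preceq I$, $0\le t\le1$ and $\Gamma(T)=R-tI$. With $\nu:=1-\mathbf E\|\theta\|^2$,

$$\begin{aligned}F_j(\lambda)-\nu&=\mathbf E\big[\theta'(I-R)\theta-(1-\|\theta\|^2)t+\lambda Nt\big]\\&\ge\mathbf E\big[\theta'(I-R)\theta+t/\gamma\big].\end{aligned}$$

As in Theorem 2, it follows that

$$\mathbf E\|\theta-\Gamma(T)\theta\|^2\le(1+\gamma)(F_j(\lambda)-\nu)\le F_j(\lambda)-\nu+\gamma.$$

In Lemma 1, let $T_w$ project onto $GV_w$ and take $\mu=\gamma/k$. Then $e\le\nu+\mathbf E\,\mathrm{dist}(\theta,V_W)^2$ and $\mu/\lambda\ge\gamma^2N/(2k)$. Averaged over $j$, the ideal estimators $\Gamma(T)\theta$ therefore satisfy (13) with $2\gamma$ in place of $3\gamma$.

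**Estimating it from $Y$.** Put $\sigma^2=(2s-1)/n$. Let $Z_1,\dots,Z_{2s-1}$ be auxiliary standard Gaussian vectors with average $\bar Z$. Given $\theta$, the vectors $Y+\sigma(Z_i-\bar Z)$ are independent with law $\mathcal N(\theta,\sigma^2I)$. Name $2j-1$ of them $Y_1,\tilde Y_1,\dots,Y_{j-1},\tilde Y_{j-1},Y_j$.

Define $\hat T$ like $T$, with $\beta(G_i;Y_i,\tilde Y_i)$ in place of $\beta(G_i,\theta)$. Given $\theta$, the estimator $\Gamma(\hat T)Y_j$ is unbiased for $\Gamma(T)\theta$. We show that its total variance is at most $\gamma$.

Let $U_i:=Y_i\tilde Y_i'-\theta\theta'$. For any fixed matrix $A$,

$$\mathbf E\langle A,U_i\rangle^2=\sigma^2\|A\theta\|^2+\sigma^2\|A'\theta\|^2+\sigma^4\|A\|_F^2\le3\sigma^2\|A\|_F^2.$$

By (15), replacing $\beta(G_i,\theta)$ adds the random linear functional $\ell_i(O):=\langle\Gamma(O),U_i\rangle$ to the $i$th contraction. These functionals are independent and centred. By (14),

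$$\mathbf E\,\ell_i(O)^2\le6\sigma^2\,\mathbf E_G\|O\|_F^2.\tag{16}$$

Expand $\hat T=\sum_{J\subset\{1,\dots,j-1\}}\hat T_J$, where $\hat T_J$ uses $\ell_i$ in the factors $i\in J$ and the original contraction in the others. Then $\hat T_\emptyset=T$, and terms with different $J$ are orthogonal.

Performing the original contractions first leaves a matrix $\Pi_J$ of order $N^{|J|+1}$ with $0\preceq\Pi_J\preceq I$. Hence

$$\|\Pi_J\|_F^2\le N^{|J|+1},\qquad\|\Pi_J(I\otimes G_j\theta)\|_F^2\le N^{|J|}\|G_j\theta\|^2.$$

Put $\kappa:=6\sigma^2N$, so that $\kappa\le\gamma/(12s)$. Applying (16) to one factor at a time gives

$$\mathbf E\|\hat T_J\|_F^2\le N\kappa^{|J|},\qquad\mathbf E\|\hat T_JG_j\theta\|^2\le\kappa^{|J|}.$$

By (14) and $\sigma^2\le1/N$,

$$\mathbf E\|\Gamma(\hat T_J)Y_j\|^2=\mathbf E\|\Gamma(\hat T_J)\theta\|^2+\sigma^2\,\mathbf E\|\Gamma(\hat T_J)\|_F^2\le6\kappa^{|J|}.$$

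The term $J=\emptyset$ has variance $\sigma^2\|\Gamma(T)\|_F^2\le\kappa/3$. So the total variance is at most

$$6\big[(1+\kappa)^{s-1}-1\big]+\kappa/3\le6\big[(1+\kappa)^s-1\big]\le\gamma.$$

Averaging over $j$ and over the auxiliary vectors does not increase the error. It leaves a polynomial in $Y$ of degree at most $2s-1$, which proves (13).

**Sharpness.** Let $s=\lceil D/2\rceil$. For the upper bound, use either the zero estimator or (13) with $k=1$, $\gamma=1/\ln n$ and $N=\lfloor\gamma n/(144s^2)\rfloor$.

For the lower bound, take the code (11) with the least $L\ge n\ln n$. Let $\theta=c/\sqrt L$ with probability $q$, and $\theta=0$ otherwise. As in Theorem 4, the entropy constraint permits

$$q\ge\min\{1,H/(s\ln n)\}-O_s(\ln\ln n/\ln n).$$

We use the following bound of Schramm and Wein [17]. If a scalar $\zeta$ is estimated from $V+Z$ by a polynomial of degree at most $D$, the mean squared error is at least

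$$\mathbf E\zeta^2-\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!}.$$

Here $\kappa_\alpha$ is the joint cumulant of $\zeta$ and $\alpha_i$ copies of each coordinate $V_i$.

On the branch $\theta=c/\sqrt L$, apply this with $V=\sqrt{n/L}\,c$ and $\zeta=c(x)$. The cumulants involved have order at most $2s+1$, so they equal those of independent uniform signs. They vanish unless $\alpha$ is nonzero and supported on the coordinate $x$. The sum is therefore $O_s(n/L)$. Averaging over $x$ gives $\mathrm{MMSE}_{\le D}\ge q\,(1-O_s(1/\ln n))$. $\square$

## 7 CONCLUSION

The CDM is the first level of a hierarchy whose strength can be determined exactly. Suppose the tasks share an input distribution and $s$ is fixed. Then correlations of order $2s$, learnt to mean squared error $\eta$, let a learner with $n$ examples compete with an oracle holding $H$ nats about the task. The excess error is asymptotically $H/\min\{s\ln n,\ln(1/\eta)\}$, capped at 1, and no learner with the same information does better in the worst case. A polynomial of degree $2s-1$ in the labels attains this bound, and the corresponding law holds for polynomial estimation in Gaussian noise.

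For noiseless classifiers of metric dimension $d$, exact correlations of order $2s$ give the minimax rate $n^{-s/(s+d)}$. We have not determined the corresponding laws when the input distribution varies from task to task.
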